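\documentclass[12pt]{article}
\usepackage{fullpage,times,natbib,algorithm,algorithmic}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\U}{\mathcal{U}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\vc}{\mathrm{VC}}
\newcommand{\rec}{\mathrm{rec}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\mloc}{m_{\mathrm{loc}}}
\newcommand{\many}{m_{\mathrm{any}}}

\title{Characterizing Almost Proper Robust PAC Learning\\ with Tolerance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
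A robust learner is \emph{almost proper} if it outputs a locally post-processed member of its hypothesis class, as adversarial training followed by smoothing does. \citet{APU25} gave such learners for tolerant robust learning in $\R^d$, and asked whether their techniques can avoid a factor of $d$ in the sample complexity.

We determine the sample complexity of almost proper learning up to universal constants, for arbitrary perturbation types on any domain that has room for disjoint copies of its finite configurations. For VC-dimension $v$, the agnostic sample complexity is $\Theta((v\kappa+\log(1/\delta))/\epsilon^2)$. Here $\kappa$ is a geometric quantity that measures how much the noise distributions of confusable inputs can be made to overlap. One robust ERM call followed by an explicit local rule attains this bound. The lower bound rounds the dual of a linear program by means of a branching random walk.

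It follows that the factor $d$ is necessary for every norm and every constant tolerance, even if the post-processing is non-local and sees the training sample. For attacks on $k$ real-valued pixels there is a sharp threshold: almost proper learning is possible exactly when the tolerance is at least $2k$ pixels. In that setting, smoothing and discretization fail at every sample size.
\end{abstract}

\section{Introduction}

A common way to obtain a robust classifier is to fit one model by adversarial training and then smooth it. In the language of PAC learning, the user picks a hypothesis class $\cH$, runs robust empirical risk minimization (RERM), and labels a test point by inspecting the resulting hypothesis near that point. The second step cannot be omitted, since VC classes need not be robustly learnable by proper learners \citep{MHS19}.

\citet{APU25} showed that this recipe works under \emph{tolerance}, where the learner must resist perturbations of radius $r$ and is compared with hypotheses that face perturbations of radius $(1+\gamma)r$. They called their learners ``almost proper''. In $\R^d$, their sample complexity scales roughly as $\vc(\cH)\,d\log(1+1/\gamma)$, and they asked whether their techniques can remove the factor $d$ at $\gamma=1$.

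We now know that unrestricted learners do not need this factor. Voting over many RERM hypotheses achieves the classical PAC rates, even without tolerance \citep{M26,HS26}. What remains is to understand the recipe itself. How much data does it cost to keep a single model? For which perturbation types does this work at all? Is smoothing the right post-processing?

In this work we answer these questions with one geometric quantity. Attach to each input a probability distribution on its larger perturbation set. Whenever the adversary can move two inputs to a common point, ask that their distributions share mass at least $\omega$ near that point. We call the best achievable $\omega$ the \emph{overlap}, and $\kappa=\log_2(2/\omega)$ the \emph{overlap dimension}.

Our main result, Theorem~\ref{thm:main}, states that being almost proper multiplies the VC-dimension by $\kappa$. The bounds are tight in all parameters, in both the realizable and the agnostic case. The main difficulty is the lower bound, which must defeat every local rule, however unlike an average it is. Duality gives random corruptions that rarely touch any fixed point. A class of small VC-dimension calls for corruptions that are pairwise \emph{disjoint}. Lemma~\ref{lem:stars} converts the former into the latter, with no loss that depends on the size or dimension of the domain.

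Next, we show that locality is not the source of the cost. Post-processing that sees the whole hypothesis and the whole sample obeys the same type of lower bound, with $\kappa$ evaluated at a somewhat larger tolerance (Theorem~\ref{thm:any}). Tailoring the post-processing to the class does not give a dimension-free guarantee for RERM either (Theorem~\ref{thm:class}).

Finally, we compute $\kappa$ in the standard settings (Theorems~\ref{thm:norm} and~\ref{thm:sparse}):
\begin{center}
\begin{tabular}{ll}
\hline
Perturbations & Overlap dimension $\kappa$\\
\hline
any norm on $\R^d$, $\gamma\le1$ & $\Theta(d\log(1+1/\gamma))$\\
any norm on $\R^d$, $\gamma\ge1$ & $\Omega(1+d/\gamma^2)$, tight for $\ell_2$\\
$k$ of $d$ real pixels, tolerance $t<2k$ pixels & $\infty$\\
$k$ of $d$ real pixels, tolerance $t\ge2k$ pixels & $1+\log_2\binom{d}{2k}-\log_2\binom{t}{2k}$\\
\hline
\end{tabular}
\end{center}
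In particular, the question of \citet{APU25} has a negative answer for every learner of their form.

\subsection{Related work}

Tolerant robust learning was introduced by \citet{APU23}. Further upper bounds were given by \citet{BHKYC23}, \citet{RST23} and \citet{MSZ25}. The question about $\gamma=1$ was motivated by the dimension-free transductive learner of \citet{MHS22}. Without restrictions on the learner, the optimal rates for VC classes are due to \citet{M26} in the realizable case and to \citet{HS26} in both cases.

The closest work is \citet{APU25}. We reuse their idea of placing an auxiliary loss between the two robust losses, together with the bound of \citet{AKM19} for finite perturbation sets. Their lower bound, like that of \citet{MHS19}, gives each hypothesis a private set of errors. It concerns proper learners, and smoothing erases those errors. We keep the idea of private errors and construct errors that survive post-processing.

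Distances between shifted noise distributions underlie randomized smoothing \citep{CRK19} and its limitations \citep{YDHSRL20}. They also underlie property~A in coarse geometry \citep{Yu00}. Those settings call for substantial overlap, whereas here any positive overlap is useful and its cost is logarithmic. Our kernel for sparse attacks is randomized ablation \citep{LF20}, and the way we use it resembles the double masking of \citet{XMM22}. The lower bound draws on the notion of block sensitivity \citep{N91} and on tree-indexed Markov chains \citep{BP94}.

\section{Notations and Setup}

Let $X$ be a domain. A hypothesis is a function $h:X\to\{0,1\}$, and $\one_A$ is the indicator of a set $A$. In the upper bounds we make the customary assumption that the relevant events are measurable, which is automatic for countably supported distributions. Our lower bounds use finitely supported distributions, and in $\R^d$ their hypotheses are Boolean combinations of finitely many balls. The classical results we use are stated in Appendix~\ref{app:tools}. All implicit constants are universal.

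\subsection{Tolerant Adversarial PAC Learning}

A \emph{perturbation type} is a map $\U:X\to2^X$ with $x\in\U(x)$. Its loss is
\[
\ell^\U(h,x,y)=\one[\exists z\in\U(x):h(z)\ne y].
\]
We write $\cL^\U_P(h)$ and $\cL^\U_S(h)$ for the average loss over a distribution $P$ and a sample $S$, and set $\cL^\U_P(\cH)=\inf_{h\in\cH}\cL^\U_P(h)$.

Following \citet{APU25}, we fix an actual type $\U$ and a smoothing type $\W$, and define the reference type $\V(x)=\bigcup_{z\in\U(x)}\W(z)$. In a metric space, \emph{tolerance $\gamma$} means that $\U(x)=\B_r(x)$ and $\W(z)=\B_{\gamma r}(z)$ are closed balls. Then $\V(x)\subseteq\B_{(1+\gamma)r}(x)$, with equality in normed spaces.

\begin{definition}[Tolerant learning]
A learner $\A$ $(\epsilon,\delta)$-learns $\cH$ from $m$ samples if, for every distribution $P$ over $X\times\{0,1\}$, with probability at least $1-\delta$ over $S\sim P^m$,
\[
\cL^\U_P(\A(S))\le\cL^\V_P(\cH)+\epsilon .
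\]
This is the \emph{agnostic} case. In the \emph{realizable} case the guarantee is required only when $\cL^\V_P(\cH)=0$.
\end{definition}

An \emph{RERM oracle} $\A^\V_\cH$ returns a minimizer of $\cL^\V_S$ over $\cH$.

\subsection{Almost proper learners}

\begin{definition}[Post-processing]
A \emph{post-processor} maps a hypothesis $h$ and a sample $S$ to a hypothesis $\Phi(h,S)$. It is \emph{local} if $\Phi(h,S)(z)$ depends only on $z$ and on the restriction of $h$ to $\W(z)$, in which case we write $\Phi(h)$. A learner for $\cH$ is \emph{$\Phi$-proper} if on every sample $S$ it outputs $\Phi(h,S)$ for some $h\in\cH$. It is \emph{almost proper} if $\Phi$ is local.
\end{definition}

Let $\mloc(v,\epsilon,\delta)$ be the least $m$ for which there is a local $\Phi$ such that every class of VC-dimension at most $v$ is $(\epsilon,\delta)$-learned from $m$ samples by some $\Phi$-proper learner. Define $\many(v,\epsilon,\delta)$ in the same way, without requiring locality.

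The post-processor may depend on the geometry, but it is fixed before the class. The choice of $h$ is unrestricted and may use full knowledge of $\cH$. The smoothing and discretization maps of \citet{APU25} are both local.

A lower bound that grows with $v$ needs a large enough domain. Call a bijection $\tau:X\to X$ a \emph{symmetry} if $\U(\tau x)=\tau\U(x)$ and $\W(\tau x)=\tau\W(x)$ for all $x$. Call the domain \emph{roomy} if, for every finite $F\subseteq X$ and every $M$, there are symmetries $\tau_1,\dots,\tau_M$ for which the sets $\bigcup_{x\in F}\V(\tau_ix)$ are pairwise disjoint. Normed spaces are roomy, and so is the disjoint union of countably many copies of any domain.

\subsection{Overlap}

A \emph{conflict} is a triple $c=(x_0,z,x_1)$ with $z\in\U(x_0)\cap\U(x_1)$. We allow $x_0=x_1$. For a conflict $c$, a hypothesis $g$ and a label $y$, let
\[
D_y(c,g)=\{w\in\W(z):g(w)\ne y\}.
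\]
A \emph{kernel} $\mu$ assigns to each $x$ a finitely additive probability measure $\mu_x$ on all subsets of $X$, with $\mu_x(\V(x))=1$.

\begin{definition}[Overlap]
The \emph{overlap} and the \emph{overlap dimension} of $(\U,\W)$ are
\[
\omega=\sup_\mu\ \inf_{c,\,g}\ \Big[\mu_{x_0}(D_0(c,g))+\mu_{x_1}(D_1(c,g))\Big],
\qquad \kappa=\log_2\frac2\omega\in[1,\infty].
\]
We write $\kappa(\U,\W)$, or $\kappa(\gamma)$ in a metric space, when the types need to be named.
\end{definition}

For measures with densities $f_x$, the infimum over measurable $g$ is $\int_{\W(z)}\min(f_{x_0},f_{x_1})$. Enlarging $\W$ can only increase $\omega$.

We use finite additivity only to have compactness. Let $F$ be a finite set of conflicts. The sets $\V(x_0),\V(x_1),\W(z)$ occurring in $F$ partition $X$ into finitely many atoms. Let $\omega_F$ be the value of the problem above when $c$ ranges over $F$, the measures are defined only on atoms, and $g$ is constant on atoms. This is a finite linear program.

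\begin{lemma}\label{lem:finite}
We have $\omega=\inf_F\omega_F$, and the supremum defining $\omega$ is attained.
\end{lemma}
\begin{proof}
Restricting a kernel to the atoms gives $\omega\le\omega_F$. Conversely, take an optimal solution for $F$ and put the mass of each atom on one representative point. For the remaining $x$, let $\mu_x$ be the point mass at $x$. This kernel achieves value at least $\omega_F$ for all $c\in F$ and all $g$. The kernels form a closed subset of the compact space $[0,1]^{X\times2^X}$, and each constraint is closed. By the finite intersection property, one kernel achieves $\inf_F\omega_F$ for all $c$ and $g$.
\end{proof}

In particular, ordinary Borel measures on $\R^d$ may be used to bound $\omega$ from below.

\section{Almost Proper Tolerant Learning}

The following is our main result.

\begin{theorem}\label{thm:main}
Let $\U$ and $\W$ be any perturbation types on a roomy domain. Let $v\ge2$ and $\epsilon,\delta\le1/200$. Then
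\[
\mloc(v,\epsilon,\delta)=
\begin{cases}
\displaystyle\Theta\left(\frac{v\kappa+\log(1/\delta)}{\epsilon^2}\right)&\text{in the agnostic case,}\\[3mm]
\displaystyle\Theta\left(\frac{v\kappa+v\log(1/\epsilon)+\log(1/\delta)}{\epsilon}\right)&\text{in the realizable case.}
\end{cases}
\]
In particular, $\mloc$ is finite if and only if $\omega>0$. The upper bounds hold on every domain, and Algorithm~\ref{alg:rec} attains them with any RERM oracle.
\end{theorem}

\subsection{An optimal learner}

The learner labels a test point $z$ with $1$ if some possible source of $z$ sees almost no evidence against that label near $z$.

\begin{algorithm}[h]
\caption{RERM-and-Reconcile}\label{alg:rec}
\begin{algorithmic}
\STATE {\bf Input:} Sample $S$, an RERM oracle $\A^\V_\cH$, and a kernel $\mu$ with overlap $\omega>0$.
\STATE Set $\hat h=\A^\V_\cH(S)$.
\STATE {\bf Output:} $\rec(\hat h)$, where
\STATE \qquad $\rec(h)(z)=\one\big[\exists x:\ z\in\U(x)\text{ and }\mu_x(\{w\in\W(z):h(w)=0\})<\omega/2\big]$.
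\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:main}]
The map $\rec$ is local. Put $\pi_h(x,y)=\mu_x(\{w:h(w)\ne y\})$. We claim that $\pi_h(x,y)\ge\omega/2$ whenever $\rec(h)(z)\ne y$ for some $z\in\U(x)$. For $y=1$ this follows from the definition of $\rec$. For $y=0$, there is a conflict $c=(x,z,x_1)$ with $\mu_{x_1}(D_1(c,h))<\omega/2$, and therefore $\mu_x(D_0(c,h))>\omega/2$.

Let $q=\lceil2/\omega\rceil$ and $\psi_h=1-(1-\pi_h)^q$. If $\pi_h\ge\omega/2$, then $\psi_h\ge1/2$. If $\ell^\V(h,x,y)=0$, then $\psi_h(x,y)=0$. Hence
\begin{equation}\label{eq:sandwich}
\ell^\U(\rec(h),x,y)\ \le\ \min\{1,2\psi_h(x,y)\}\ \le\ \ell^\V(h,x,y).
\end{equation}

Fix finitely many examples $(x_i,y_i)$ and a finite subclass $\cH_0\subseteq\cH$. On the finite algebra generated by $\cH_0$ and $\V(x_i)$, the measure $\mu_{x_i}$ agrees with a finitely supported distribution on $\V(x_i)$. Draw $q$ independent points from this distribution, independently for each $i$. Let $b_h(i)=1$ if $h$ differs from $y_i$ on one of these points, and $b_h(i)=0$ otherwise. Then
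\[
\Ex\, b_h(i)=\psi_h(x_i,y_i)\qquad\text{and}\qquad b_h(i)\le\ell^\V(h,x_i,y_i).
\]
By Sauer's lemma, for every draw the vectors $b_h$, $h\in\cH_0$, have at most $(esq/v)^v$ patterns on any $s\ge v$ indices. Their VC-dimension is therefore $O(v\log q)=O(v\kappa)$.

\emph{Agnostic case.} By Jensen's inequality and fact (A2), the empirical Rademacher complexity of $\{\psi_h:h\in\cH_0\}$ on $m$ examples is $O(\sqrt{v\kappa/m})$. There are finitely many sign vectors, so taking the supremum over finite $\cH_0$ gives the same bound for $\cH$. By contraction, it also holds for the middle term of \eqref{eq:sandwich}. Thus, for the stated sample size, with probability at least $1-\delta/2$,
\[
\cL^\U_P(\rec(h))\le\cL^\V_S(h)+\epsilon/3\qquad\text{for all }h\in\cH .
\]
Fix $h^*\in\cH$ with $\cL^\V_P(h^*)\le\cL^\V_P(\cH)+\epsilon/3$. By Hoeffding's inequality, with probability at least $1-\delta/2$ we have $\cL^\V_S(\hat h)\le\cL^\V_S(h^*)\le\cL^\V_P(h^*)+\epsilon/3$. This proves the agnostic bound.

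\emph{Realizable case.} Here $\cL^\V_S(\hat h)=0$ almost surely. Let $m\ge\max\{v,8/\epsilon\}$ and draw a second sample $S'\sim P^m$. Let $E$ be the event that some $h\in\cH$ has $\cL^\V_S(h)=0$ and $\cL^\U_{S'}(\rec(h))\ge\epsilon/2$. By a Chernoff bound, the failure probability is at most $2\Pr[E]$.

Fix the $2m$ examples, and swap the $i$th members of $S$ and $S'$ independently with probability $1/2$. Let $\cH_0$ contain a witness for each swap pattern under which $E$ holds. For such a witness $h$, the vector $b_h$ vanishes on $S$. With probability at least $1/2$ over the drawn points, it also has at least $\epsilon m/4$ ones on $S'$. For fixed drawn points, each vector $b_h$ has these two properties with probability at most $2^{-\epsilon m/4}$ over the swaps. The failure probability is thus at most $4(2emq/v)^v2^{-\epsilon m/4}$. This is at most $\delta$ for some $m=O((v\log(q/\epsilon)+\log(1/\delta))/\epsilon)$.
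\end{proof}

\subsection{From small overlap to disjoint corruptions}

The next lemma is the main step in the lower bounds. It gives a random hypothesis $g$ with two equally valid explanations. From the point of view of $x_0$, it is one of many disjoint corruptions of the label $0$. From the point of view of $x_1$, it is one of many disjoint corruptions of the label $1$.

\begin{lemma}[Rounding]\label{lem:stars}
Let $K\ge1$ be an integer with $8(K-1)^2\omega<1$. There is a finitely supported distribution $\Lambda$ on pairs $(c,g)$ with the following property. For each $y\in\{0,1\}$, there is a coupling of $K$ samples $(c^1,g^1),\dots,(c^K,g^K)$ from $\Lambda$ in which
\begin{enumerate}
\item[(i)] the conflicts $c^1,\dots,c^K$ have the same endpoint $x_y$, and
\item[(ii)] the sets $D_y(c^1,g^1),\dots,D_y(c^K,g^K)$ are pairwise disjoint.
\end{enumerate}
Moreover, $(K-1)\,\Lambda[w\in\W(z)]<1$ for every $w\in X$.
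\end{lemma}

We call this coupling a \emph{$y$-star}, and the common endpoint its \emph{center}.

\begin{proof}
Choose $p>2\omega$ with $2\sqrt p\,(K-1)<1$.

\emph{Step 1: duality.} By Lemma~\ref{lem:finite}, some finite $F$ has $\omega_F<p/2$. The minimax theorem gives a finitely supported distribution $\lambda'$ on pairs $(c,g)$ such that every kernel satisfies
\[
\Ex_{\lambda'}\big[\mu_{x_0}(D_0(c,g))+\mu_{x_1}(D_1(c,g))\big]<p/2 .
\]
Put $M_y(x)=\max_{w\in\V(x)}\lambda'[x_y=x,\ w\in D_y(c,g)]$. Taking each $\mu_x$ to be a point mass at a maximizer shows that $\sum_xM_y(x)<p/2$ for each $y$.

We now prune $\lambda'$. As long as some event $\{x_y=x\}$ has remaining mass that is positive and less than $M_y(x)/p$, delete that event. Each pair $(x,y)$ is deleted at most once, so the total deleted mass is less than $1$. Let $\lambda$ be the normalized remainder. Since $D_y(c,g)\subseteq\V(x_y)$, we have
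\begin{equation}\label{eq:thin}
\lambda[w\in D_y(c,g)\mid x_y=x]\le p
\end{equation}
for all $w\in X$, both labels $y$, and all $x$ for which the conditioning is defined.

\emph{Step 2: an operator bound.} Let $\lambda_y$ be the law of $x_y$ under $\lambda$. For $w\in X$, define $T_w:L^2(\lambda_1)\to L^2(\lambda_0)$ by
\[
(T_wf)(x)=\Ex_\lambda\big[\one[w\in\W(z)]\,f(x_1)\mid x_0=x\big].
\]
The sets $D_0(c,g)$ and $D_1(c,g)$ partition $\W(z)$. By the Cauchy--Schwarz inequality and \eqref{eq:thin},
\[
|\langle f_0,T_wf_1\rangle|
\le\sum_{y\in\{0,1\}}\Big(\Ex_\lambda\big[\one[w\in D_y(c,g)]\,f_y(x_y)^2\big]\Big)^{1/2}\|f_{1-y}\|
\le2\sqrt p\,\|f_0\|\,\|f_1\| .
\]
Hence $\|T_w\|\le2\sqrt p$. From here on we discard the hypotheses $g$ and regard $\lambda$ as a distribution on conflicts.

\emph{Step 3: a branching random walk.} Take the $K$-regular tree, which is a single edge if $K=1$. Give its vertices a proper two-coloring $y(a)\in\{0,1\}$. We assign a point $x_a$ to each vertex and a conflict $c_e$ to each edge. Start with $x_a\sim\lambda_{y(a)}$ at one vertex and move outward. Each new edge at a vertex $a$ independently receives a conflict from $\lambda[\,\cdot\mid x_{y(a)}=x_a]$. The other vertex of that edge receives the other endpoint of the conflict.

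On a finite subtree containing the starting vertex, a consistent assignment has probability
\[
\prod_e\lambda(c_e)\ \prod_a\lambda_{y(a)}(x_a)^{1-\deg(a)},
\]
where degrees are taken in the subtree. This formula does not involve the starting vertex. The law of the assignment is therefore invariant under color-preserving automorphisms of the tree.

For $w\in X$, let $Q_w$ be the forest of edges $e$ whose middle point $z_e$ satisfies $w\in\W(z_e)$. A fixed path of length $t$ lies in $Q_w$ with probability $\langle1,A_1\cdots A_t1\rangle$, where the $A_i$ alternate between $T_w$ and its adjoint. This probability is at most $(2\sqrt p)^t$. Only $K(K-1)^{t-1}$ paths of length $t$ start at a given vertex. By the choice of $p$, all components of $Q_w$ are almost surely finite.

The forest $Q_w$ depends on $w$ only through its membership in the finitely many sets $\W(z)$ that occur under $\lambda$. So, almost surely, the components are finite for all $w$ at once.

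\emph{Step 4: new hypotheses.} Give the vertices independent uniform marks in $[0,1]$. Root each component of $Q_w$ at its vertex of largest mark. If $e\in Q_w$, let $g_e(w)$ be the color of the vertex of $e$ that is closer to the root. Otherwise let $g_e(w)=0$.

The pair $(c_e,g_e)$ takes finitely many values. The construction commutes with color-preserving automorphisms, and these act transitively on edges. Hence $(c_e,g_e)$ has the same law $\Lambda$ for every edge $e$.

Consider the $K$ edges at a vertex $a$ of color $y$. They satisfy (i). If $w\in D_y(c_e,g_e)$ for one of them, then $e\in Q_w$ and the other vertex of $e$ is closer to the root than $a$. So $e$ joins $a$ to its parent in $Q_w$. At most one edge does this, which proves (ii). Finally, $\Lambda[w\in\W(z)]=\langle1,T_w1\rangle\le2\sqrt p$.
\end{proof}

We will use the lemma with $K=2^n-1$, where $n$ is the largest integer such that $8(2^n-2)^2\omega<1$. Then $1\le n\le\kappa$, and the maximality of $n$ gives
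\begin{equation}\label{eq:n}
\kappa\le2n+6\le8n .
\end{equation}
If $\omega=0$, we may take $n$ arbitrarily large.

\subsection{The lower bound}

Fix a local $\Phi$. Say that a set $D\subseteq\V(x)$ \emph{breaks} $(x,y)$ if $\ell^\U(\Phi(h),x,y)=1$ for every $h$ with $\{w\in\V(x):h(w)\ne y\}=D$.

\begin{lemma}\label{lem:sites}
Suppose there are arbitrarily many labeled points $(x,y)$ with pairwise disjoint sets $\V(x)$, each broken by $2^{n-1}$ pairwise disjoint sets. Then $\Phi$-proper learners obey the lower bounds of Theorem~\ref{thm:main}, with $n$ in place of $\kappa$.
\end{lemma}

\begin{proof}
Call these labeled points \emph{sites}. Given finitely many sites, let $h^0$ equal $y$ on $\V(x)$ for each site $(x,y)$, and $0$ elsewhere.

First take sites indexed by $(a,j,b)\in[v]\times[n]\times\{0,1\}$. Index the breaking sets of site $(a,j,b)$ by the $2^{n-1}$ strings $\sigma\in\{0,1\}^n$ with $\sigma_j\ne b$. Let $R_{a,\sigma}$ be the union of the sets with index $\sigma$ at the sites $(a,j,1-\sigma_j)$, $j\in[n]$. The sets $R_{a,\sigma}$ are pairwise disjoint. For a binary matrix $s$ with rows $s_1,\dots,s_v\in\{0,1\}^n$, obtain $h_s$ from $h^0$ by flipping the labels on $\bigcup_aR_{a,s_a}$.

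Two points of $\bigcup_\sigma R_{a,\sigma}$ are either always flipped together or never flipped together. A shattered set thus contains at most one such point for each $a$, and no other points. So the class $\{h_s\}$ has VC-dimension at most $v$. At the site $(x,y)$ with index $(a,j,b)$,
\[
\ell^\V(h_s,x,y)\ \le\ \one[s_{aj}\ne b]\ \le\ \ell^\U(\Phi(h_s),x,y).
\]
Identify this site with the example $((a,j),b)$. A $\Phi$-proper tolerant learner then yields an ordinary PAC learner, with the same parameters, for the class of all binary functions on $vn$ points. Fact (A3) gives the lower bounds $\Omega((vn+\log(1/\delta))/\epsilon^2)$ and $\Omega((vn+\log(1/\delta))/\epsilon)$.

The remaining realizable term comes from the coupon collector argument for proper learners (see \citealp{BHMZ20}). Put $M=\lfloor v/(3\epsilon)\rfloor\ge64v$. Take $M+v$ sites with one breaking set each. For every set $Z$ of $v$ sites, obtain $h_Z$ from $h^0$ by flipping their breaking sets. This class also has VC-dimension at most $v$.

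Choose $Z^*$ uniformly, and let $P$ be uniform on the other $M$ sites. Suppose $m\le\frac M4\ln(M/v)$. The number of unseen sites outside $Z^*$ has mean at least $Me^{-2m/M}\ge8v$, and its variance is at most its mean. By Chebyshev's inequality it is at least $4v$ with probability at least $3/4$.

Given such a sample, $Z^*$ is a uniform $v$-subset of at least $5v$ unseen sites. The set $Z$ chosen by the learner thus has $\Ex|Z\cap Z^*|\le v/5$. With probability at least $3/5$ we have $|Z\setminus Z^*|>v/2$, and then the loss exceeds $v/(2M)>\epsilon$. So $\Omega(v\log(1/\epsilon)/\epsilon)$ samples are needed.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:main}]
Apply Lemma~\ref{lem:stars} with $K=2^n-1$. For one of the two labels $y$, we have $\Lambda[\Phi(g)(z)\ne y]\ge1/2$. Hence some outcome of the $y$-star has at least $\lceil K/2\rceil=2^{n-1}$ indices $i$ with $\Phi(g^i)(z^i)\ne y$. Let $x$ be its center.

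For such an index $i$, suppose that $h$ differs from $y$ on $\V(x)$ exactly at $D_y(c^i,g^i)$. Then $h=g^i$ on $\W(z^i)$, and locality gives $\Phi(h)(z^i)\ne y$. Since $z^i\in\U(x)$, the set $D_y(c^i,g^i)$ breaks $(x,y)$. These sets are pairwise disjoint by (ii).

The same argument applies to the image of $\Lambda$ under any symmetry. Roominess, applied to the endpoints that occur under $\Lambda$, therefore supplies the sites required by Lemma~\ref{lem:sites}. The theorem follows from \eqref{eq:n}.
\end{proof}

\section{Beyond Local Post-processing}

\subsection{Post-processing that sees the whole hypothesis and the sample}

We next allow an arbitrary $\Phi(h,S)$. This covers every algorithm whose only access to $\cH$ is a single oracle call, on a data set of its choice. Let $\W^+(z)=\bigcup_{x:\,z\in\U(x)}\V(x)$. In a metric space $\W^+(z)\subseteq\B_{(\gamma+2)r}(z)$, so $\kappa(\U,\W^+)\ge\k(\gamma+2)$, where $\k(\gamma+2)$ stands for $\kappa(\gamma+2)$.

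\begin{theorem}\label{thm:any}
There is a universal $c_0>0$ such that, for $v\ge1$ and $\epsilon\le1/32$, the realizable sample complexity satisfies $\many(v,\epsilon,1/3)\ge c_0v\kappa'/\epsilon$ in each of the following cases.
\begin{enumerate}
\item[(a)] The domain is roomy and $\kappa'=\kappa(\U,\W^+)$.
\item[(b)] The domain is any metric space, $\kappa'=\kappa(2\gamma+7)$, and $v\le c_02^{\kappa'/5}$.
\end{enumerate}
\end{theorem}

\begin{proof}
We first prove (a). Apply Lemma~\ref{lem:stars} to $(\U,\W^+)$, choosing $n$ so that \eqref{eq:n} holds for $\kappa'$. For a $y$-star with center $x$, define a clean function and corrupted functions by
\[
u=y\cdot\one_{\V(x)}\qquad\text{and}\qquad u^i=g^i\cdot\one_{\V(x_1^i)}.
\]
Since $\V(x_1^i)\subseteq\W^+(z^i)$, for either value of $y$ the set $\{u^i\ne u\}$ lies in $D_y(c^i,g^i)$. These sets are therefore pairwise disjoint. Note also that $u^i$ is determined by $(c^i,g^i)$, whose law does not depend on $y$.

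\emph{The class.} Put $N=vn$. Using roominess, make disjoint copies of this construction, indexed by $(a,j,b,l)\in[v]\times[n]\times\{0,1\}\times[128]$. In each copy, independently draw a uniform label $y$ and a $y$-star. Call the labeled center $(x,y)$ the \emph{site} of that copy. Index $2^{n-1}$ of its corrupted functions by the strings $\sigma\in\{0,1\}^n$ with $\sigma_j\ne b$.

For a binary $v\times n$ matrix $s$, select in copy $(a,j,b,l)$ the clean function if $s_{aj}=b$, and the corrupted function with index $s_a$ otherwise. Let $h_s$ be the pointwise maximum of the selected functions. As in Lemma~\ref{lem:sites}, the class $\cH=\{h_s\}$ has VC-dimension at most $v$. One further copy provides a point $x_*$ such that every $h_s$ vanishes on $\V(x_*)$.

Choose $s^*$ uniformly. Let $P$ give mass $1-32\epsilon$ to $(x_*,0)$, and spread the rest uniformly over the $128N$ sites with $b=s^*_{aj}$. Then $\cL^\V_P(h_{s^*})=0$. Let $m\le N/(3200\epsilon)$. The learner outputs $\Phi(h_{\hat s},S)$, where $\hat s$ may depend on $S$ and on all the stars.

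\emph{The learner chooses a wrong hypothesis.} Call a pair $(a,j)$ \emph{unseen} if none of its sites was sampled. Let $J(s)$ be the set of unseen pairs with $s_{aj}\ne s^*_{aj}$. By Markov's inequality, at least $N/2$ pairs are unseen with probability at least $0.98$. Given the stars and the sampled sites, the bits of $s^*$ at unseen pairs are independent and uniform. So $|J(\hat s)|\ge N/4$ with probability at least $0.49$.

\emph{Post-processing does not repair it.} Condition on $s^*$ and on the indices of the sampled sites, both of which are independent of the stars. Fix $s$ with $|J(s)|\ge N/4$. Consider the $128|J(s)|$ copies $(a,j,s^*_{aj},l)$ with $(a,j)\in J(s)$. In each of them, $h_s$ uses a corrupted function coming from one pair $(c,g)$.

Condition further on these pairs, and on everything in the other copies. This determines $h_s$ and $S$, and hence $f=\Phi(h_s,S)$. The labels of the copies under consideration are still independent and uniform, because $(c,g)$ has law $\Lambda$ under either label. The site of such a copy is $(x_y,y)$, and $f$ suffers a robust error there whenever $f(z)\ne y$.

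The number of such errors therefore dominates a binomial variable with $128|J(s)|\ge32N$ trials and success probability $1/2$. By Hoeffding's inequality, it is less than $8N$ with probability at most $e^{-4N}$. A union bound over all $s$ costs at most $2^Ne^{-4N}<0.04$.

So, with probability at least $0.45$, the output has loss at least $32\epsilon\cdot8N/(128N)=2\epsilon$. This holds however the learner is chosen for each outcome of the stars. Hence some outcome gives a class with no successful learner, and (a) follows from \eqref{eq:n}.

For (b), apply Lemma~\ref{lem:stars} with the smoothing type $\B_{(2\gamma+7)r}$, which contains $\W^+$. If $\kappa'=\infty$, take $n$ arbitrarily large. Draw all $M=256N+1$ stars independently, without moving them, and let $x_*$ be the center of the last one.

The functions of a star with center $x$ are supported in $\B_{(\gamma+3)r}(x)$, and this ball contains $\V(x)$. If the balls of two stars meet, then the center of the first lies within $(2\gamma+7)r$ of the point $z^1$ of the second. By the last assertion of Lemma~\ref{lem:stars}, this has probability less than $1/(2^n-2)$.

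For finite $\kappa'$ we have $M\le257v\kappa'$ and $2^n\ge2^{\kappa'/2-3}$. For small enough $c_0$, the assumption on $v$ thus makes all the balls disjoint with probability at least $0.95$. The same is true for $\kappa'=\infty$ and large $n$. Disjointness was used only for the VC bound and for realizability. So with probability at least $0.45-0.05>1/3$, the instance is valid and the learner fails.
\end{proof}

\begin{remark}
The random class in this proof does not depend on $\Phi$. The theorem therefore also holds for randomized post-processors.
\end{remark}

\subsection{Post-processing that knows the class}

A post-processor that sees both $\cH$ and $S$ can ignore $h$ and run any learner. The remaining case is one that knows $\cH$ and does not see $S$. The next theorem, proved in Appendix~\ref{app:class}, shows that this gives no dimension-free guarantee for RERM at any tolerance.

\begin{theorem}\label{thm:class}
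For every $\gamma>0$ there are a countable metric space and a class $\cH$ with $\vc(\cH)\le11$ for which the following holds at radius $r=1$ and tolerance $\gamma$. For every map $\Phi:\cH\to\{0,1\}^X$ and every $m\ge1$, there are an RERM oracle and a realizable distribution $P$ with
\[
\Ex_{S\sim P^m}\,\cL^\U_P\big(\Phi(\A^\V_\cH(S))\big)\ge1/8 .
\]
\end{theorem}

\begin{remark}
The theorem also rules out a change of model class. Suppose that $\mathcal G$ contains, for each $h\in\cH$, a hypothesis $g_h$ with $\ell^\U(g_h,\cdot,\cdot)\le\ell^\V(h,\cdot,\cdot)$. Taking $\Phi(h)=g_h$ shows that some minimizer of $\cL^\U_S$ over $\mathcal G$ fails. So no such class has uniform convergence for the robust loss.
\end{remark}

\section{Norm Balls and Sparse Perturbations}

The preceding results reduce almost proper learning to a question of geometry. The next two theorems, proved in Appendix~\ref{app:geometry}, answer that question in the standard settings.

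\begin{theorem}\label{thm:norm}
For every norm on $\R^d$ and all $r,\gamma>0$,
\[
\Big(\frac\gamma{1+\gamma}\Big)^d\ \le\ \omega\ \le\ \min\Big\{(2\gamma)^d,\ \exp\Big(-\frac d{15(1+\gamma)^2}\Big)\Big\}.
\]
Hence $\kappa=\Theta(d\log(1+1/\gamma))$ for $\gamma\le1$. For the Euclidean norm and $\gamma\ge1$, we have $\kappa=\Theta(1+d/\gamma^2)$.
\end{theorem}

\begin{remark}
At $\gamma=1$, Theorem~\ref{thm:main} gives the agnostic rate $\Theta((vd+\log(1/\delta))/\epsilon^2)$ for every norm. By Theorem~\ref{thm:any}(a), arbitrary post-processing still needs $\Omega(vd/((1+\gamma)^2\epsilon))$ samples. The dependence on $d$ thus persists until $\gamma$ is of order $\sqrt d$, and for the Euclidean norm it disappears at that point.
\end{remark}

Sparse perturbations, the opening example of \citet{APU25}, behave differently.

\begin{theorem}\label{thm:sparse}
Let $X=\R^d$. Let $\U$ change at most $k\ge1$ coordinates, and let $\W$ change at most $t$ coordinates, where $d>2(k+t)$. Then the domain is roomy and
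\[
\omega=\binom t{2k}\Big/\binom d{2k}.
\]
In particular, $\mloc$ is finite if and only if $t\ge2k$.

In contrast, suppose $\Phi(h)(z)$ is the majority label of $h$ under some distribution $\nu_z$ on $\W(z)$. Then, for every such $t$, no finite sample size allows $\Phi$-proper learning of all classes of VC-dimension at most $2$ with $\epsilon=\delta=1/200$.
\end{theorem}

\begin{remark}
The second statement covers smoothing with any noise distribution. It also covers discretization, where $\nu_z$ is a point mass. At $t=2k$ both fail, while Algorithm~\ref{alg:rec} needs $O((vk\log(d/k)+\log(1/\delta))/\epsilon^2)$ samples.
\end{remark}

\section{Discussion}

Voting over hypotheses makes robust learning of VC classes independent of the geometry. With a single locally post-processed hypothesis, the cost is a factor of $\kappa$, and one RERM call is an optimal way to pay it.

These results concern learners that \emph{compute} their output from one hypothesis. Merely \emph{resembling} a hypothesis is easier. In the realizable case, let $h$ be an RERM hypothesis and let $f$ be the output of any robust learner. Predict $h(z)$ when $h$ is constant on $\W(z)$, and $f(z)$ otherwise. For $\gamma\ge1$ we have $x\in\W(z)$ whenever $z\in\U(x)$. The robust loss of this predictor is then at most the binary loss of $h$ plus $\cL^\U_P(f)$, and neither term needs to depend on $d$. However, the predictor still needs all of $f$.

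Three questions remain open. For non-local post-processing, our bounds match only up to a change in the tolerance and a factor of $\log(1/\epsilon)$, and we do not know the exact invariant. For post-processing tailored to the class, Theorem~\ref{thm:class} uses a graph metric and unfavorable tie-breaking, so the rate in Euclidean space is not settled. Finally, Algorithm~\ref{alg:rec} searches over the sources of a test point, and it would be useful to know when an optimal rule can be evaluated efficiently.

\appendix

\section{Basic VC theory and other tools}\label{app:tools}

Facts (A1)--(A3) can be found in \citet{AB99} and \citet{W19}.

\begin{enumerate}
\item[(A1)] \emph{Sauer's lemma.} A class of VC-dimension at most $v$ has at most $(eN/v)^v$ patterns on $N\ge v$ points.

\item[(A2)] The empirical Rademacher complexity of a class $\mathcal F$ on points $\xi_1,\dots,\xi_m$ is
\[
\Ex\sup_{f\in\mathcal F}\frac1m\sum_i\sigma_if(\xi_i),
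\]
where the $\sigma_i$ are independent uniform signs. For a binary class of VC-dimension $D$ it is $O(\sqrt{D/m})$. Composing with an $L$-Lipschitz function multiplies it by at most $L$. If $\mathcal F$ is $[0,1]$-valued and its complexity is at most $\rho$ on every sample, then with probability at least $1-\delta$, every $f\in\mathcal F$ has mean at most its empirical mean plus $2\rho+\sqrt{\ln(1/\delta)/(2m)}$.

\item[(A3)] For $N\ge2$ and $\epsilon,\delta\le1/200$, PAC learning the class of all binary functions on $N$ points requires $\Omega((N+\log(1/\delta))/\epsilon^2)$ samples in the agnostic case, and $\Omega((N+\log(1/\delta))/\epsilon)$ samples in the realizable case.

\item[(A4)] \emph{Sharp Young inequality} \citep{B75,BL76}. Let $1<p,q\le2$ with $2/p+1/q=2$. For nonnegative functions $F,\phi$ on $\R^d$,
\[
\langle F,\phi*F\rangle\le(C_p^2C_q)^d\,\|F\|_p^2\,\|\phi\|_q .
\]
Here $C_s^2=s^{1/s}/(s')^{1/s'}$, where $s'$ is the conjugate exponent, and $C_s\le1$ for $1<s\le2$.

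\item[(A5)] Every abelian group has an invariant mean, that is, a positive, normalized, translation-invariant linear functional on its bounded real functions.

\item[(A6)] Finite regular graphs of any degree at least $2$ and arbitrarily large girth exist \citep{ES63}. Their bipartite double covers have the same degree and no smaller girth. By K\H{o}nig's theorem, a $K$-regular bipartite graph has a proper edge coloring with $K$ colors.
\end{enumerate}

\section{Proof of Theorem~\ref{thm:class}}\label{app:class}

\emph{The construction.} Put $R=\lceil1+\gamma\rceil$. For each $n\ge1$, take a finite $2^n$-regular bipartite graph of girth greater than $4R+1$. Color its edges properly by the strings $s\in\{0,1\}^n$, and let $y(a)\in\{0,1\}$ be the side of a vertex $a$. Subdivide each edge $e$ by a new vertex $z_e$, and call the result $G$.

For $(j,b)\in[n]\times\{0,1\}$, obtain $G_{j,b}$ from $G$ by deleting $z_e$ whenever the color $s$ of $e$ has $s_j=b$. Let $X_n$ be the disjoint union of these $2n$ graphs, and let $X$ be the disjoint union of all the $X_n$. The metric is the path distance, truncated at $R+1$.

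Let $e=a_0a_1$ be an original edge, with $y(a_0)=0$ and $y(a_1)=1$. For $w\in X_n$, put $h_e(w)=1$ if the corresponding vertex of $G$ can be reached from $a_1$ by a path in $G$ that has length at most $R$ and avoids $z_e$. Put $h_e=0$ everywhere else on $X$. The class $\cH$ consists of all the $h_e$, over all $n$.

Suppose $e$ has color $s$. The graph $G_{j,s_j}$ does not contain $z_e$, so in this graph $h_e=1$ on $\V(a_1)$. In the same graph $h_e=0$ on $\V(a_0)$, since otherwise $G$ would contain a cycle of length at most $2R+2$. In the graph $G_{j,1-s_j}$, we instead have $z_e\in\U(a_0)\cap\U(a_1)$.

\emph{The VC-dimension.} Suppose a set $W$ of $12$ points is shattered. It lies in one $X_n$. The hypotheses do not distinguish copies of a vertex, so we may regard $W$ as a subset of $G$. Fix $w_0\in W$. Every $h_e$ with $h_e(w_0)=1$ is supported in the ball of radius $2R$ around $w_0$. This ball contains $W$ and induces a tree, which we root at $w_0$.

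In this tree, the support of $h_e$ is $\B_R(a_1)$ minus the subtree rooted at $z_e$. Rooted subtrees are nested or disjoint, so they have at most $24$ different intersections with $W$.

Let $A=W\cap h_e^{-1}(1)$. Choose $u,u'\in A$ at maximal distance $2\rho$, and let $o$ be the midpoint of the path between them. Every vertex $w$ of the tree satisfies
\[
\max\{\dist(w,u),\dist(w,u')\}=\dist(w,o)+\rho .
\]
Applying this to $w\in A$ and to $w=a_1$ gives $A\subseteq\B_\rho(o)\subseteq\B_R(a_1)$. Hence $A$ is determined by the unordered pair $\{u,u'\}$ and the intersection of the removed subtree with $W$. There are at most $78\cdot24=1872$ possibilities. This is fewer than the $2^{11}$ subsets of $W$ that contain $w_0$, a contradiction.

\emph{The lower bound.} Let $n=2m$. Choose an original vertex $a$ and a string $s^*$ uniformly and independently. Let $P$ be uniform on the copies of $a$ in the graphs $G_{j,s^*_j}$, $j\in[n]$, with label $y(a)$. The hypothesis of the edge at $a$ with color $s^*$ realizes $P$.

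The sample reveals $a$ and at most $m$ bits of $s^*$. Let the oracle complete these bits uniformly at random to a string $s$, and return $h_e$ for the edge $e$ at $a$ with color $s$. This hypothesis has $\cL^\V_S(h_e)=0$.

With probability at least $1/2$, the index $j$ of a test point does not occur in the sample. Condition on the sample indices and on such a test index. Then $e$ is a uniform edge, $a$ is a uniform endpoint of $e$, and $s_j^*$ is an independent uniform bit. With probability $1/2$ we have $s_j^*=1-s_j$, and then the copy of $z_e$ in $G_{j,1-s_j}$ is a perturbation of the test point. Its label under $\Phi(h_e)$ is determined by $e$ and $j$, so it differs from $y(a)$ with probability $1/2$.

The expected loss is therefore at least $1/8$. By averaging, we can fix $a$, $s^*$ and the oracle's answer on every sample. \qed

\section{Computing the overlap}\label{app:geometry}

In both theorems, the perturbation types are invariant under translations of $\R^d$. We may then assume that an optimal kernel has the form $\mu_x(A)=\mu(A-x)$. Indeed, start from any optimal kernel, and let $\mu(A)$ be the invariant mean of the function $u\mapsto\mu_u(u+A)$. Taking the mean of the overlap inequality over all translates of a pair $(c,g)$ gives the same inequality for the new kernel.

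\begin{proof}[Proof of Theorem~\ref{thm:norm}]
Taking $\mu_x$ uniform on $\V(x)$ gives $\omega\ge(\gamma/(1+\gamma))^d$.

By a volume argument, $\B_r(0)$ contains at least $(2\gamma)^{-d}$ points $z$ at pairwise distance greater than $2\gamma r$. Their sets $\W(z)$ are disjoint. For an optimal kernel, the conflict $(0,z,0)$ gives $\mu_0(\W(z))\ge\omega$. Hence $\omega\le(2\gamma)^d$.

For the other upper bound, put $R=(1+\gamma)r$ and take an invariant optimal kernel. If $\|u\|\le2r$, then $(0,u/2,u)$ is a conflict, and so every binary function $g$ satisfies
\begin{equation}\label{eq:shift}
\int g(w)\,d\mu(w)+\int\big(1-g(w+u)\big)\,d\mu(w)\ge\omega .
\end{equation}
Every function $g:\R^d\to[0,1]$ is a uniform limit of averages of binary functions, so it satisfies \eqref{eq:shift} too.

By the Riesz representation theorem, $\mu$ acts on continuous functions as a Borel probability measure on $\B_R(0)$. Convolve this measure with the uniform distribution on $\B_R(0)$. The result has a density $f$ supported in $\B_{2R}(0)$. It satisfies \eqref{eq:shift} for continuous $g$, and hence for Borel $g$ by approximation. Therefore
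\[
\omega\le\int\min\{f(w),f(w-u)\}\,dw\le\int\sqrt{f(w)f(w-u)}\,dw .
\]
Let $\phi$ be the uniform density on $\B_{2r}(0)$. Averaging over $u\sim\phi$ gives $\omega\le\langle\sqrt f,\phi*\sqrt f\rangle$.

Put $\theta=e^{-2}(1+\gamma)^{-2}$, and apply (A4) with $1/q=1-\theta$ and $2/p=1+\theta$. Using H\"older's inequality for the first bound, we have
\[
\|\sqrt f\|_p^2\le\mathrm{vol}(\B_{2R})^\theta,\qquad
\|\phi\|_q=\mathrm{vol}(\B_{2r})^{-\theta},\qquad
C_q^2=\frac{\theta^\theta}{(1-\theta)^{1-\theta}}\le(e\theta)^\theta .
\]
It follows that $\omega\le(e\theta(1+\gamma)^2)^{\theta d/2}=e^{-\theta d/2}$. Since $2e^2<15$, this is the stated bound. The estimate of $\kappa$ for $\gamma\le1$ follows by using $(2\gamma)^d$ when $\gamma\le1/4$, and the exponential bound otherwise.

For the Euclidean norm, put $\sigma=\gamma r/(2\sqrt d)$ and $\alpha=r/\sigma$. Let $\mu_x$ be $N(x,\sigma^2I)$ conditioned on $\V(x)$. Fix a conflict $(x_0,z,x_1)$, and let $w=z+\sigma\xi$ for a standard Gaussian vector $\xi$. By the Markov and Chebyshev inequalities, each of the three events
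\[
w\notin\W(z),\qquad\langle\xi,x_0-z\rangle<-2r,\qquad\langle\xi,x_1-z\rangle<-2r
\]
has probability at most $1/4$. Outside these events, the densities of $\mu_{x_0}$ and $\mu_{x_1}$ at $w$ are both at least $e^{-2\alpha-\alpha^2/2}$ times the density of $N(z,\sigma^2I)$. So $\omega\ge\frac14e^{-2\alpha-\alpha^2/2}$, and $\kappa=O(1+d/\gamma^2)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sparse}]
Translate a finite set by large multiples of $(1,\dots,1)$. Points in different translates then differ in all $d>2(k+t)$ coordinates, so their reference sets are disjoint. This proves roominess.

\emph{Lower bound on $\omega$.} Let $x^J$ be the point $x$ with the coordinates in $J$ set to zero. Let $\mu_x$ be the law of $x^J$ for a uniform $t$-subset $J\subseteq[d]$. The three points of a conflict agree outside some set $I$ of $2k$ coordinates. If $J\supseteq I$, then $x_0^J=x_1^J=z^J\in\W(z)$. This event has probability $\binom t{2k}/\binom d{2k}$.

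\emph{Upper bound on $\omega$.} Take an invariant optimal kernel. Each coordinate takes at most countably many values with positive $\mu$-mass. So we can choose $a\ne0$ such that all the sets $\{w:w_i=\pm a\}$ have mass zero.

Fix a set $I$ of $2k$ coordinates and a subset $I_0\subseteq I$ of size $k$. Consider the conflict $c=(0,\,a\one_{I_0},\,a\one_I)$, and let $g(w)=1$ exactly when $I\subseteq\mathrm{supp}(w)$. By the choice of $a$, we have $\mu_{x_1}(D_1(c,g))=0$. Hence $\mu(D_0(c,g))\ge\omega$.

Outside a null set, a point $w\in D_0(c,g)$ differs from $z=a\one_{I_0}$ exactly on $\mathrm{supp}(w)$. Since $w\in\W(z)$, this gives
\[
\omega\le\mu\big(\{w:I\subseteq\mathrm{supp}(w),\ |\mathrm{supp}(w)|\le t\}\big).
\]
Averaging over $I$ gives $\omega\le\binom t{2k}/\binom d{2k}$.

\emph{Majority rules.} Since $t<d/2$, every $z$ has a coordinate $i(z)$ such that $\nu_z(\{w:w_{i(z)}=z_{i(z)}\})>1/2$. Consider any translate of the grid $[L]^d$. By averaging, there is a direction $i$ and a line in that direction containing at least $L/d$ grid points with $i(z)=i$. Let $x$ be a grid point on this line.

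Each of these points $z$ lies in $\U(x)$, and the set $\{w\in\V(x):w_i=z_i\}$ breaks $(x,0)$. These sets are pairwise disjoint. Since $L$ is arbitrary and the domain is roomy, Lemma~\ref{lem:sites} applies for every $n$.
\end{proof}

\end{document}
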